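# Distribution-Free Error Estimation for Nearest Neighbor Rules with Partly Forged Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $k$-nearest neighbor rule for two classes in $\mathbb R^d$ is built from $n$ independent observations after an adversary has inspected them and replaced $s$ of them. We ask when the error probability of this rule can still be estimated from the altered data alone, uniformly over all distributions. For odd $k\le n/2$, $d\ge6$, large $n$, and any sufficiently small fixed accuracy, estimation is shown to become impossible when $s$ reaches the order
$$\sqrt k+\frac{n}{d\,\min\{d+\ln k,\ \ln(2+n/d)\}},$$
and not before. For bounded $k$ the deleted estimate attains this order. For general $k$-local rules, the tolerable fraction of forgeries is exponentially small in $d$.

## I. INTRODUCTION

Let $(X,\theta)$ take values in $\mathbb R^d\times\{1,2\}$. The state $\theta$ is to be guessed from $X$ with the help of $n$ independent copies of the pair, whose distribution is unknown. Following Devroye and Wagner [1], we attach an independent uniform $[0,1]$ variable to every observation and break ties in distance by the closeness of these variables. An observation, its state, and its attached variable together form a *point*.

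A rule is *$k$-local* if its decision depends only on $X$, its attached variable, and the $k$ nearest points of the data. The *$k$-nearest neighbor rule*, for odd $k=2m-1$, chooses the state held by at least $m$ of those points. The *deleted estimate* $L_n^D$ is the fraction of the data points that are misclassified by the rule built from the other $n-1$.

Suppose that the data pass through the hands of an adversary. The adversary knows the distribution and the statistician's methods, sees all $n$ pairs, and replaces at most $s$ of them by arbitrary pairs. This is the nasty noise model of [2] with a fixed budget. The tie-breaking variables are attached afterwards, and the rule is built from the received sequence. Let $L_n$ be its probability of error on a new, genuine pair, given that sequence. The best distribution-free accuracy for the rule is
$$\rho(s)=\inf_{\hat L_n}\ \sup\ E|\hat L_n-L_n|,$$
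where $\hat L_n$ ranges over functions of the received sequence and the supremum is over distributions and adversaries.

Much is known for $s=0$. Rogers and Wagner [3] bounded the mean squared error of $L_n^D$ by $O(k/n)$. Devroye and Wagner [1] obtained an exponential inequality with exponent of order $n\epsilon^3/(k\gamma_d)$, where $\gamma_d$ grows exponentially in $d$. Their example of one central observation that decides most classifications shows that the holdout estimate needs such a dependence on $d$, and they asked whether the deleted estimate does. The leave-$p$-out inequalities of [4] also involve a constant exponential in $d$, but Bax, Weng, and Tian [5] reach accuracy $O(\sqrt{(k+\ln n)/n})$ in any dimension with a different estimate. Some nonlocal rules have no accurate estimate at all [6].

For $s>0$, Jia *et al.* [7] certify individual decisions whose vote margin is large compared with $s$. Central points are planted in attacks on retrieval systems [8], and cross-validation on poisoned data has been observed to understate the true error [9]. We know of no earlier result that determines when $L_n$ remains estimable.

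We determine the order of the number of forgeries at which estimation breaks down, jointly in $n$, $k$, and $d$. With forged data, a dependence on $d$ is unavoidable for every estimate. It is exponential for general local rules but only polynomial for the nearest neighbor vote. There is thus a wide range of $s$ in which the adversary can ruin the rule but cannot conceal the damage.

## II. RESULTS

A planted version of the example in [1] shows the difficulty.

*Example:* Let $k=1$, and let $e_1,\dots,e_d$ be the coordinate vectors. For $b\in\{-1,1\}^d$, put mass $n^{-1/2}$ at $(0,2)$ and spread the rest evenly over the pairs $(b_ie_i,1)$. With probability tending to one, the origin is observed at least twice. The adversary replaces one such observation by $(b'/d,1)$, where $b'\in\{-1,1\}^d$.

The choice $b'=b$ gives $L_n=0$. Taking $b'=b$ on the observed coordinates and $b'=-b$ on the others gives $L_n\ge(1-n^{-1/2})(1-n/d)$. For uniformly random $b$, the received sequence has the same law under both choices. Hence $\rho(1)\to1/2$ when $n\to\infty$ and $d/n\to\infty$.

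To state the general result, put
$$\Lambda=\min\{d+\ln k,\ \ln(2+n/d)\},\qquad s^*=\sqrt k+\frac n{d\Lambda}.$$

*Theorem 1:* Consider the $k$-nearest neighbor rule with two states and odd $k\le n/2$.

a) For every $\epsilon>0$ there is a $c>0$, depending only on $\epsilon$, such that $\rho(s)\le\epsilon$ whenever $n\ge1/c$ and $s\le cs^*$.

b) There is an absolute constant $C$ such that $\rho(s)\ge1/1600$ whenever $d\ge6$, $n\ge C$, and $s\ge Cs^*$.

For $k=1$, the number $s^*$ has order $n/d^2$ when $d\le\ln n$, order $n/(d\ln n)$ when $\ln n\le d\le\sqrt n$, and order one when $d\ge n$. For fixed $d$ it has order $n/(1+\ln k)$.

Part a) does not come from any robustness of the rule. Let $\tau_d$ be the largest number of unit vectors in $\mathbb R^d$ with mutual distances greater than one. A greedy choice of sign vectors at Hamming distances greater than $d/4$ gives
$$\tau_d\ge e^{d/8}. \tag{1}$$
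For $d=\lceil16\ln n\rceil$, let $X$ be uniform on $n^2$ such vectors and let $\theta=2$. With $k=1$, one forged point at the origin raises the error from $0$ to at least $1-1/n$. Yet in this dimension the error can be estimated in the presence of order $n/\ln^2n$ forgeries.

*Theorem 2:* If $c$ is allowed to depend on $k$ as well as on $\epsilon$, then the accuracy in Theorem 1a) is attained by the deleted estimate computed from the received sequence.

The dependence on $k$ here is needed. For $k\le n/100$, place $J=\lfloor n/(100m)\rfloor$ widely separated pairs of adjacent atoms on the line. Each pair has one atom of each state, and each atom has mass $m/n$. Put the remaining mass at one remote atom. For large $n$, with probability at least $0.8$, some $O(n/\sqrt k)$ replacements make all $2J$ counts equal to $m$. Then $L_n=0$, while $L_n^D\ge1/100$.

General local rules behave differently. As in [1], let $\gamma_d$ be the largest number of distinct points of $\mathbb R^d$ that can have a common nearest neighbor, ties allowed. This is the kissing number, and $\tau_d$ is its strict version.

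*Theorem 3:* a) For every $\epsilon>0$ there is a $c>0$, depending only on $\epsilon$, such that $E|L_n^D-L_n|\le\epsilon$ for every $k$-local rule, distribution, and adversary whenever $k(1+s\gamma_d)\le cn$.

b) If $n$ exceeds an absolute constant, $k\le n$, and $s\ge n/(k\tau_d)$, then some $k$-local rule has $\rho(s)\ge1/50$.

Thus the quantity $n/(k\gamma_d)$ in the exponent of [1] is the breakdown point for local rules as a class, up to the difference between $\gamma_d$ and $\tau_d$.

The estimate constructed for Theorem 1a) takes exponential time to compute. We do not determine the rate of $\rho(s)$ below the threshold, or the threshold itself for $d\le5$.

## III. PROOFS

For Theorem 1a), we show that the adversary has only $e^{o(n)}$ essentially different moves when $s\ll n/(d\Lambda)$. A union bound over these moves requires an estimate that fails on honest data with probability $e^{-\delta n}$, where $\delta$ is free of $k$ and $d$. Lemmas 1–4 construct one, and Lemmas 5 and 6 count the moves.

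The *isolation* of a vector in a finite family is its distance from the span of the other members.

*Lemma 1:* Let $a(\cdot)$ take values in a Euclidean space, and let $S$ be a subspace of dimension at most $R$. Let $U_1,\dots,U_D$ be independent with law $\mu$, where $D$ is even, and put
$$Y=\mu\{u:\operatorname{dist}(a(u),\operatorname{span}_i a(U_i))>2\operatorname{dist}(a(u),S)\}.$$
Then $P\{Y>\epsilon\}\le e^{2R-\epsilon D/4}$.

*Proof:* In any finite family, at most $2R$ vectors have isolation greater than twice their distance from $S$. To see this, let $a_1,\dots,a_J$ be such vectors, rescaled to have isolation one. There are unit vectors $v_i$ for which $[\langle v_i,a_l\rangle]$ is the identity matrix. Write $a_l=p_l+q_l$ with $p_l\in S$ and $\|q_l\|<1/2$. The matrix $Q=[\langle v_i,q_l\rangle]$ is the identity on a subspace of dimension at least $J-R$. If $\Pi$ projects orthogonally on that subspace, the Cauchy–Schwarz inequality gives $J-R\le\operatorname{tr}(Q\Pi)\le J/2$.

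For a set $H$ of $D/2$ indices, define $Y_H\ge Y$ by using only the $U_i$ with $i\in H$. Let $N_H$ count the other $U_i$ that fall in the set defining $Y_H$. Applying the first paragraph to the families indexed by $H\cup\{i\}$ shows that the average of $N_H$ over $H$ is always at most $2R$.

Given $(U_i)_{i\in H}$, the count $N_H$ is binomial with parameters $D/2$ and $Y_H$. Therefore $E\exp(DY_H/4-N_H)\le1$. Jensen's inequality for the average over $H$ gives $E\exp(DY/4-2R)\le1$, and Markov's inequality finishes the proof. ∎

The next proof combines the replication device of Ferber, Jain, and Zhao [10] with a use of the Brascamp–Lieb inequality as in [11], [12].

*Lemma 2:* Let $y_{j1},y_{j2},y_{j3}\in\mathbb R^r$, where $j$ ranges over a finite set divided into blocks. For each block $b$, form the matrix whose columns are the three pairwise differences of each of its triples. Let $\lambda_{ib}$ be the isolation of row $i$ of this matrix. Suppose that $K\ge100$ is an integer and that $\sum_b\min(1,\lambda_{ib}^2)\ge5K$ for every $i$. If the $\iota_j$ are independent and uniform on $\{1,2,3\}$, then for every $y$,
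$$P\Big\{\Big\|\sum_jy_{j\iota_j}-y\Big\|_\infty\le1\Big\}\le(30/\sqrt K)^{r/2}.$$

*Proof:* Put $\kappa=K/9$. For a matrix $A$ with columns $A_j$, let
$$\psi_A(\omega)=\exp\Big(-\kappa\sum_j(1-\cos\langle\omega,A_j\rangle)\Big).$$
This is the characteristic function of $A\zeta$, where the $\zeta_j$ are independent differences of two Poisson variables of mean $\kappa/2$. For standard normal $\omega$ we therefore have $E\psi_A(\omega)=Ee^{-\|A\zeta\|^2/2}$. We claim that if $r'$ rows of $A$ have isolation at least one, then
$$E\psi_A(\omega)\le(10/\sqrt K)^{r'}. \tag{2}$$

By the preceding identity we may delete the other rows. Then $G=AA^T$ is invertible, and the diagonal entries of $G^{-1}$ are at most one. The matrix $\Sigma=(I+G^{-1})^{-1}$ satisfies $\Sigma\le G$, $\Sigma\le I$, and $\det\Sigma^{-1}\le2^{r'}$. The normal density with covariance $\Sigma$ is thus at most $2^{r'/2}$ times the standard one. With $O=G^{-1/2}A$, it follows that
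$$Ee^{-\|A\zeta\|^2/2}\le Ee^{-\langle O\zeta,\Sigma O\zeta\rangle/2}\le2^{r'/2}E\psi_O(\omega).$$

Write the nonzero columns of $O$ as $\sqrt{c_j}\,v_j$ with $\|v_j\|=1$. Then $c_j\le1$, $\sum c_j=r'$, and $\sum c_jv_jv_j^T=I$. Under the last condition, Ball's form of the Brascamp–Lieb inequality [11] states that
$$\int\prod_jg_j(\langle\omega,v_j\rangle)^{c_j}\,d\omega\le\prod_j\Big(\int g_j\Big)^{c_j}$$
for nonnegative $g_j$. Take $g_j(x)=p(x)\exp(-(\kappa/c_j)(1-\cos(\sqrt{c_j}\,x)))$, where $p$ is the standard normal density. The left side is then $E\psi_O(\omega)$.

We have $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. Also, the sum of $p$ over a progression of step at least $2\pi$ is at most $p(0)+1/(2\pi)$. Hence
$$\int g_j\le\Big(p(0)+\frac1{2\pi}\Big)\int e^{-2\kappa x^2/\pi^2}dx\le\frac{2.2}{\sqrt\kappa},$$
which proves (2).

Now assign the blocks independently and uniformly to $K$ groups, and let $A^{(l)}$ collect the columns of group $l$. The squared isolation of row $i$ in $A^{(l)}$ is at least the sum of $\min(1,\lambda_{ib}^2)$ over that group. This sum has mean at least five, so it is below one with probability at most $e^{1-5(1-1/e)}<1/2$. Fix an assignment in which at least half of the pairs $(i,l)$ have isolation at least one.

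The characteristic function of $y_{j\iota_j}$ has squared modulus $1-\frac29\sum(1-\cos\langle\omega,\cdot\rangle)$, summed over the three differences. Bound the indicator of the unit cube by $e^{r/2}e^{-\|x\|^2/2}$ and use Hölder's inequality. The required probability is at most
$$e^{r/2}E\prod_l\psi_{A^{(l)}}(\omega)^{1/K}\le e^{r/2}\prod_l\big(E\psi_{A^{(l)}}(\omega)\big)^{1/K}\le(10e/\sqrt K)^{r/2}.\qquad∎$$

Call an event *negligible* if its probability is at most $e^{-\delta n}$ for all $n\ge n_0$, where $\delta>0$ and $n_0$ depend only on $\epsilon$. For $0\le Y\le1$, Markov's inequality shows that
$$\{Y>y\}\text{ negligible}\ \Longrightarrow\ \{E(Y\mid\text{data})>y+\epsilon\}\text{ negligible}. \tag{3}$$

The estimate in the next lemma holds out some points and reweights others so that a score is unchanged at certain landmarks. It borrows from the Nyström method [13] and from calibration in survey sampling [14].

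*Lemma 3:* For each $\epsilon>0$ there are functions $\Psi_n$ of $n\times n$ matrices with the following property. Let $U_1,\dots,U_n$ be independent with any law $\mu$ on a finite set, let $\varphi$ be any real function of two variables, and put $f(u)=\sum_j\varphi(u,U_j)$. Then the event
$$\big|\Psi_n([\varphi(U_i,U_j)])-\mu\{f>0\}\big|>\epsilon$$
is negligible.

*Proof:* It suffices to reach accuracy $54\epsilon$ for $\epsilon\le1/2$. Choose an integer $K\ge100$ with $(30/\sqrt K)^{\epsilon/2}\le1/4$, and set
$$B=\lceil5K/\epsilon\rceil,\quad t=\lfloor n/(5B)\rfloor,\quad D=2\lfloor\alpha t\rfloor,\quad R=\lfloor\epsilon D/16\rfloor.$$
The small constant $\alpha$ is fixed in step 2.

The points $U_1,\dots,U_D$ are the landmarks. The next $4tB$ points form $B$ blocks of $2t$ pairs. For pair $j$, with members $U_j'$ and $U_j''$, put
$$c_j(u)=\varphi(u,U_j')-\varphi(u,U_j''),\qquad x_j=(c_j(U_1),\dots,c_j(U_D)).$$
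A *split* consists of a block, a division of its pairs into halves $T$ and $F$, and a sign $\sigma_j$ for each $j\in T$. The test point of pair $j\in T$ is $U_j'$ if $\sigma_j=1$ and $U_j''$ otherwise.

Call $j\in T$ *regular* if $x_j=\sum_{l\in F}w_{jl}x_l$ has a solution with $\sum_lw_{jl}^2\le1$, and take the solution of least norm. Define
$$e_j=c_j-\sum_{l\in F}w_{jl}c_l,\qquad\tilde f=f-\sum_{j\text{ regular}}\sigma_je_j.$$
Let $\Psi_n$ be the fraction of test points at which $\tilde f>0$, averaged over all splits.

1) *Size of the correction.* Let $a_b(u)=(c_j(u))_{j\in b}$, and let $\Delta_b(u)$ be its distance from the span of $a_b(U_1),\dots,a_b(U_D)$. For any data, averaging over the splits of block $b$ gives
$$\operatorname{ave}\,\#\{\text{irregular pairs}\}\le2D,\qquad\operatorname{ave}\,(\tilde f(u)-f(u))^2\le4\Delta_b(u)^2. \tag{4}$$

Indeed, fix a set $G$ of $t+1$ pairs of the block. Let $\Pi$ project $\mathbb R^G$ orthogonally on the span of the vectors $(c_j(U_i))_{j\in G}$, $i\le D$. When $F=G\setminus\{j\}$, the solutions $w$ correspond to the vectors $(1,-w)$ in the kernel of $\Pi$. These exist when $\Pi_{jj}<1$. The shortest is column $j$ of $I-\Pi$ divided by $1-\Pi_{jj}$, and its squared length is $1/(1-\Pi_{jj})$.

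Thus $j$ is regular exactly when $\Pi_{jj}\le1/2$, and in that case
$$e_j(u)=\big((I-\Pi)c(u)\big)_j/(1-\Pi_{jj}).$$
As $j$ runs over $G$, at most $2D$ pairs are irregular, since $\operatorname{tr}\Pi\le D$. The regular ones have $\sum e_j(u)^2\le4\Delta_b(u)^2$. For a random split and a random $j\in T$, the index $j$ is uniform in $F\cup\{j\}$. Since the signs are independent, (4) follows.

2) *The test points measure $\mu\{\tilde f>0\}$.* Fix a split and a set $T_0\subset T$ of at most $q=\lfloor2D/\epsilon\rfloor$ pairs. Condition on all points except the test points outside $T_0$. If $T_0$ is the set of irregular pairs, then
$$\tilde f=f_0+\sum_{l\in F}w_lc_l.$$
Here $f_0$ is $f$ with each test point outside $T_0$ replaced by its partner, and $w$ lies in the row space of the matrix $(x_l)_{l\in F}$. The function $f_0$, the $c_l$, and this space are fixed by the conditioning. So $\{\tilde f>0\}$ lies in a fixed class of Vapnik–Chervonenkis dimension at most $D$.

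Take $\alpha$ so small that $q\le\epsilon t$. By the Vapnik–Chervonenkis inequality [15], the probability of a deviation greater than $\epsilon$ on the remaining test points, for some $T_0$ and some set in its class, is at most
$$(et/q)^q\cdot4(2et/D)^De^{-t\epsilon^2/16}.$$
This is negligible for small $\alpha$. The points of $T_0$ contribute at most $\epsilon$ more. By (4), at most a fraction $\epsilon$ of the splits have more than $q$ irregular pairs. Applying (3) to a random split gives, outside a negligible event,
$$|\Psi_n-\operatorname{ave}\,\mu\{\tilde f>0\}|\le4\epsilon. \tag{5}$$

3) *The correction rarely changes the sign.* Let $\Gamma$ be the average over splits of the $\mu$-measure of the symmetric difference of $\{f>0\}$ and $\{\tilde f>0\}$. With $0/0=0$, Chebyshev's inequality and (4) give
$$\Gamma\le\frac1B\sum_b\int\min(1,4\Delta_b^2/f^2)\,d\mu.$$

Draw new points $V_1,\dots,V_R$, and complete every pair to a triple by one more new point. Let $\lambda_{ib}$ be the isolations of Lemma 2 for the vectors $(\varphi(V_i,U))_{i\le R}$, with $U$ running through the triples. Deleting columns cannot increase an isolation. Hence $\lambda_{ib}$ is at least the distance of $a_b(V_i)$ from $S_{ib}=\operatorname{span}_{l\ne i}a_b(V_l)$.

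Let $Y$ be the variable of Lemma 1 for $a_b$ and $S_{ib}$, with $(i,b)$ chosen uniformly. Evaluating the integrand at $V_i$ shows that
$$\Gamma\le E(Y\mid\text{data})+16E(Y'\mid\text{data}),\qquad Y'=\frac1{RB}\sum_{i,b}\min\Big(1,\frac{\lambda_{ib}^2}{f(V_i)^2}\Big).$$
The landmarks are independent of $a_b$ and $S_{ib}$, so $\{Y>\epsilon\}$ is negligible by Lemma 1.

Call $i$ *critical* if $\sum_b\min(1,\lambda_{ib}^2/f(V_i)^2)\ge5K$. We may generate the triples first and then choose uniformly which member of each is left out of the data. Condition on everything except these choices. The $\lambda_{ib}$ are then fixed, and $f(V_i)$ is a constant minus the sum of $\varphi(V_i,\cdot)$ over the omitted members.

If $i$ can be critical at all, it is critical exactly when $|f(V_i)|\le h_i$, for a fixed $h_i>0$ with $\sum_b\min(1,\lambda_{ib}^2/h_i^2)\ge5K$. Take any $r=\lceil\epsilon R\rceil$ such rows and divide row $i$ by $h_i$. Discarding the other rows can only increase isolations. By Lemma 2, these rows are all critical with probability at most $(30/\sqrt K)^{r/2}\le4^{-R}$.

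Thus, except with probability $2^{-R}$, fewer than $\epsilon R$ rows are critical, and then $Y'\le\epsilon+5K/B\le2\epsilon$. By (3), $\Gamma\le50\epsilon$ outside a negligible event. Together with (5), this proves the lemma. ∎

Given a finite set $\Omega$ of points, call a collection of points *tie-free* if no two distinct members are equally near any point of $\Omega$.

*Lemma 4:* Let $F$ be a fixed collection of at least $k$ points with $\Omega\cup F$ tie-free. Build the $k$-nearest neighbor rule from $F$ and $n$ independent uniform draws from $\Omega$. There is an estimate which, outside a negligible event, is within $\epsilon$ of the fraction of $\Omega$ that this rule misclassifies.

The estimate uses only the states of the draws and, for each draw, the ordered list of data points out to its $k$th nearest member of $F$. In these lists the members of $F$ need be recorded only by state.

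*Proof:* Fix a state $\vartheta$. Condition on the states of all draws and on the draws of the other state. The remaining $n_\vartheta$ draws are independent and uniform on the points of $\Omega$ with state $\vartheta$. Let $F'$ consist of $F$ and the draws of the other state.

For $v$ of state $\vartheta$, consider its $k$ nearest points in $F'$. If at least $m$ of them have state $\vartheta$, put $\varphi(v,\cdot)=1$. Otherwise let $o$ be the $m$th nearest of those with the other state, and let $j$ be the number of points of $F'$ of state $\vartheta$ that are nearer than $o$. Put
$$\varphi(v,u)=I\{u\text{ is nearer to }v\text{ than }o\text{ is}\}-(m-j-\tfrac12)/n_\vartheta.$$
In both cases $v$ is classified correctly exactly when the sum of $\varphi(v,\cdot)$ over the $n_\vartheta$ draws is positive.

Lemma 3 therefore estimates the error within state $\vartheta$ whenever $n_\vartheta\ge\epsilon n$. Weight these estimates by $n_\vartheta/n$, ignoring a state with fewer draws. Hoeffding's inequality [16] for the weights gives accuracy $3\epsilon$, which suffices. ∎

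Deletions can empty a region and make neighborhoods large. The next lemma confines this effect to a small set.

*Lemma 5:* Fix $\beta\in(0,1)$ and $C_0\ge1$, and let $k\le n/2$ with $n$ large. There is an integer $h=C_1k$, with $C_1$ depending only on $\beta$ and $C_0$, for which the following holds. Let $\Omega$ be a tie-free set of $N\le C_0n$ points, and let $A$ be a uniformly random subset of a given size at least $3n/4$.

With probability at least $1-e^{-\beta n/32}$, for every $A'$ obtained from $A$ by deleting at most $\beta n/8$ points, there is a set $Y\subset\Omega$ with $|Y|\le\beta N$ such that the *ball* of every $v\in\Omega$ contains fewer than $h$ points of $\Omega\setminus Y$. Here the ball of $v$ consists of all points at least as near to $v$ as its $(k+1)$st nearest point in $A'$.

*Proof:* Go through $\Omega$ in a fixed order. While the ball of the current $v$ contains at least $h$ unmarked points, mark the $h$ unmarked points nearest to $v$. Let $Y$ be the marked set. It suffices to show that fewer than $J=\lceil\beta N/h\rceil$ markings occur.

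The set produced by the first $J$ markings is determined by the multiset of their centers. It is therefore one of at most $\binom{N+J}J\le(e+eh/\beta)^J$ fixed sets of size $Jh$. The expected number of points of $A$ in any one of these sets is at least $\nu=Jhn/(2N)\ge\beta n/2$.

On the other hand, the marked set holds at most $J(k+1)+\beta n/8$ points of $A$. This is at most $\nu/2$ if $h\ge8C_0(k+1)$. For a fixed set, so small a count has probability at most $e^{-\nu/8}$, by the Chernoff bound for sampling without replacement [16, Theorem 4]. For large $C_1$, the number of sets is at most $e^{\nu/16}$. ∎

Let $\Omega'\subset\Omega$ and $H\ge2$, and let $W$ be a set of further points with $\Omega\cup W$ tie-free. The *pattern* of $W$ lists in order, for each $v\in\Omega'$, the $H$ points of $\Omega'\cup W$ nearest to $v$, or all of them if there are fewer. Points of $\Omega'$ are recorded by name, and points of $W$ only by state. The smallest-ball argument below is of the kind used in [17].

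*Lemma 6:* If $|\Omega|=N$ and $M=\min(N,22^{d+1}H)$, then the sets $W$ of at most $s$ points have at most
$$\binom{N+s}s\,2^s\,(e+eHM/d)^{(d+2)s}$$
different patterns.

*Proof:* Map a point with observation $x$ and attached variable $z$ to $(x,\eta z)\in\mathbb R^{d+1}$. For any finite collection of configurations, a small enough $\eta$ turns all the orderings into strict Euclidean ones. We may therefore count Euclidean patterns in $\mathbb R^{d+1}$.

Let $r_v>0$ be the distance from $v$ to its $H$th nearest point of $\Omega'$, with $r_v=\infty$ if there is none. A point $w$ can enter the list of $v$ only if $\|w-v\|\le r_v$. Discard any $w$ for which there is no such $v$. Otherwise call such a $v$ with least $r_v$ the *anchor* of $w$. If the anchor is $v_0$, with radius $r_0$, then $w$ can enter only the lists of points in
$$\mathcal A=\{v:r_v\ge r_0,\ \|v-v_0\|\le r_v+r_0\}.$$

We claim that $|\mathcal A|\le M$. This is clear if $|\Omega'|<H$. Otherwise, cover the ball of radius $2r_0$ about $v_0$ by $13^{d+1}$ sets of diameter less than $r_0$. Each contains fewer than $H$ members of $\mathcal A$. Next cover the unit sphere by $9^{d+1}$ sets of diameter at most $1/2$, and group the remaining members by their direction from $v_0$. If $v$ is the farthest member of a group and $v'$ is any member of it, then
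$$\|v-v'\|\le\|v-v_0\|-\tfrac12\|v'-v_0\|<\|v-v_0\|-r_0\le r_v.$$
So each group has fewer than $H$ members, and the claim follows.

There are at most $\binom{N+s}s$ multisets of anchors. Insert the points of $W$ in the order of their anchors. Each has two possible states. Its positions in the current lists are determined by the signs of at most $HM$ functions $\|w-v\|^2-r^2$, which are affine in $(w,\|w\|^2)\in\mathbb R^{d+2}$. That many hyperplanes determine at most $(e+eHM/d)^{d+2}$ cells. ∎

*Proof of Theorem 1a):* It suffices to obtain an expected error of $O(\epsilon)$.

Suppose first that $\sqrt k\ge n/(d\Lambda)$, so that $s\le2c\sqrt k$. We use the deleted estimate. One replacement changes the number of state-1 points among the $k$ nearest by at most one. A decision can therefore change only if this number, in the genuine sample, lies in $[m-s,m+s-1]$.

Given the test point and its $(k+1)$st neighbor, that number is binomial. Whatever its parameter, each value in $[k/4,3k/4]$ has probability $O(k^{-1/2})$. The forgeries thus change $L_n$ and $L_n^D$ by $O(s/\sqrt k+s/n)$ in expectation. For genuine data, [1, Theorem 4] gives
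$$E(L_n^D-L_n)^2\le\frac1n+\frac{24\sqrt k}{\sqrt{2\pi}\,n}.$$
This settles the first case.

Now suppose that $\sqrt k<n/(d\Lambda)$. Then
$$s\le2cn/(d\Lambda)\le3cn,\qquad\ln(2+nk/d)\le5\ln(2+n/d). \tag{6}$$
Choose $\delta\le\epsilon$ so that Lemma 4, applied to at least $n/8$ draws, fails with probability at most $e^{-\delta n}$. Put $N=\lceil4n/\delta\rceil$. A small $\beta\le\epsilon$ will be chosen next, and $c$ last.

1) *The estimate.* Let $I_0=\{1,\dots,\lfloor n/4\rfloor\}$. For $G\subset I_0$ with $|G|\le4\beta N$, let $\hat L_G$ be the estimate of Lemma 4, computed as if the received points indexed by $I_0\setminus G$ were the draws and all the others formed $F$. For small $\beta$ there are at least $n/8$ draws.

Call $(G_0,y)$ *consistent* if $|G_0|\le2\beta N$ and $|\hat L_G-y|\le\epsilon$ for all such $G\supset G_0$. Output the $y$ of a consistent pair, selected in any measurable way, or $0$ if there is none. Any two consistent pairs have values of $y$ within $2\epsilon$, as one sees by taking the union of their sets.

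2) *A union bound.* Attach tie-breaking variables to the genuine sample, and give the forged points new ones. This does not change the law of the received sequence. Extend the genuine sample to a sample $\Omega$ of size $N$. Almost surely there are no ties. Given the unordered set $\Omega$, the genuine points are drawn from it without replacement. Independent draws are all distinct with probability at least $e^{-n^2/N}\ge e^{-\delta n/4}$. A probability bound for independent draws therefore carries over at the cost of a factor $e^{\delta n/4}$.

Consider all choices of the following:

- a set of at most $s$ indices to be removed;
- a set $G$ as above that contains the removed indices in $I_0$;
- a set $\Omega'\subset\Omega$ that omits at most $\beta N$ points;
- a pattern on $\Omega'$ with $H=h+k+1$, where $h$ comes from Lemma 5.

For each $\Omega'$ and pattern, fix a representative $W'$ that depends only on $\Omega$. For small $\beta$, and $c$ so small that $s\le\beta n/8$, the first three items allow at most $e^{\delta n/4}$ choices. By Lemma 6 and (6), the logarithm of the number of patterns is at most
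$$s\ln(2e+2eN/s)+C(\epsilon)\,sd\Lambda,$$
and is zero when $s=0$. This is at most $\delta n/4$ for small $c$.

For each choice, apply Lemma 4 to the data formed by $W'$ and the genuine points not removed. The draws are those indexed by $I_0\setminus G$, and we condition on the rest. Except with probability $e^{-\delta n/4}$, every one of these estimates is within $\epsilon$ of the fraction of $\Omega$ misclassified by its rule.

3) *The actual attack.* Assume this event, and also the event of Lemma 5 for the set $A$ of genuine points indexed outside $I_0$. Let $W$ be the set of forged points, let $A'$ be the surviving part of $A$, and take $Y$ from Lemma 5. Obtain $\Omega'$ by omitting from $\Omega$ those points of $Y$ that are not surviving data points. Let $G_0$ consist of the indices in $I_0$ whose points were replaced or lie in $Y$. Then $|G_0|\le2\beta N$.

For $G\supset G_0$, the collection $F$ contains $A'$, $W$, and $\Omega'\cap Y$. Consider the points of $\Omega'\cup W$ at least as near to $v\in\Omega'$ as its $k$th nearest member of $F$. Fewer than $h$ of them lie in $\Omega\setminus Y$, and the others, at most $k$, lie in $F$. All of them therefore appear in the pattern of $W$.

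It follows that exchanging $W$ for its representative $W'$ changes neither $\hat L_G$ nor any decision on $\Omega'$. Hence $(G_0,y^*)$ is consistent, where $y^*$ is the fraction of $\Omega$ misclassified by the rule built with $W'$. The output is then within $2\epsilon$ of $y^*$.

Finally, $y^*$ is within $\beta$ of the fraction of $\Omega$ misclassified by the actual rule. The $N-n$ extra points are independent of the received sequence, so that fraction differs from $L_n$ by at most $n/N+N^{-1/2}$ in expectation. ∎

Both lower bounds use the symmetry seen in the Example.

*Lemma 7:* Let $P_b$, $b\in\{0,1\}^a$, be discrete distributions that agree except on $a$ disjoint pairs $(x_i^0,x_i^1)$. On pair $i$, $P_b$ has only the mass $p$, placed at $(x_i^{b_i},1)$. For each sample $V$, let $U(V)$ be a set of pairs that contain no observation.

Suppose that for every $b$ there is a sequence $V^b$, differing from $V$ in at most $s$ places, whose rule decides $1$ at $x_i^{b_i}$ and $2$ at $x_i^{1-b_i}$ for all $i\in U(V)$. Then $\rho(s)\ge\frac p2E|U(V)|$, where $b$ is uniform and $V$ is drawn from $P_b$.

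*Proof:* Let $b^*$ be $b$ with its coordinates in $U(V)$ reversed. Then $(b^*,V)$ has the same law as $(b,V)$. Let $L(V';b)$ be the error under $P_b$ of the rule built from $V'$. One adversary submits $V^b$, and another submits $V^{b^*}$. For any estimate, the sum of its two average risks equals
$$E|\hat L_n(V^b)-L(V^b;b)|+E|\hat L_n(V^b)-L(V^b;b^*)|.$$
The two targets differ by $p|U(V)|$, so the triangle inequality applies. ∎

The next lemma is a paired form of the dyadic constructions of Pach and Tardos [18] and of Csikós, Mustafa, and Kupavskii [19].

*Lemma 8:* For $r,\ell\ge1$ there are $r\ell2^{\ell-1}$ disjoint pairs $(q_i^0,q_i^1)$ in $\mathbb R^{4r}$ with the following property. For every binary vector $b$ there are $2^\ell$ vectors $w$ such that, for all $i$,
$$\min_w\langle q_i^{b_i},w\rangle\le4,\qquad\min_w\langle q_i^{1-b_i},w\rangle\ge5.$$

*Proof:* Let $r=1$. Index the pairs by binary strings $(\alpha,\beta)$ of total length $\ell-1$. For each $u\in\{0,1\}^\ell$, define $v\in\{0,1\}^\ell$ recursively by
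$$v_j=u_{\ell-j+1}+b(u_1\cdots u_{\ell-j},\ v_1\cdots v_{j-1})\pmod2.$$
Fix $(\alpha,\beta)$ with $\beta$ of length $j-1$. Solving the equations numbered $j-1,\dots,1$, in that order, shows that exactly one $u$ beginning with $\alpha0$ has a $v$ beginning with $\beta$. For this $u$ we have $v_j=b(\alpha,\beta)$. So, for a bit $x$, one of the $2^\ell$ points $(u,v)$ has prefixes $(\alpha0,\beta x)$ exactly when $x=b(\alpha,\beta)$.

Read strings as integers. These prefixes then define a rectangle $[u_-,u_+]\times[v_-,v_+]$. Put
$$q^x_{(\alpha,\beta)}=(5^{u_-},5^{-u_+},5^{v_-},5^{-v_+}),\qquad w=(5^{-u},5^u,5^{-v},5^v).$$
Their inner product is at most $4$ if $(u,v)$ lies in the rectangle, and at least $5$ otherwise. For general $r$, place $r$ copies of the vectors $q$ in disjoint groups of four coordinates and concatenate the corresponding vectors $w$. ∎

*Proof of Theorem 1b):* Put
$$r=\lfloor d/6\rfloor,\quad a_1=\max(m,\lceil e^{r/8}\rceil),\quad a=\min(\lfloor n/100\rfloor,a_1),\quad J=\lfloor n/(100a)\rfloor.$$
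Then $Ja\ge n/200$, and $J=1$ if $a<a_1$. Let $\ell\ge1$ be least with $r\ell2^{\ell-1}\ge a$. This gives
$$2^\ell\le4a,\qquad2^\ell=O\Big(1+\frac a{d\ln(2+a/d)}\Big). \tag{7}$$

1) *The distributions.* We use $J$ widely separated translates of one cluster in $\mathbb R^{4r}\times\mathbb R\times\mathbb R^r\subset\mathbb R^d$. The cluster has a *hub* of state 2 at the origin and an auxiliary atom of state 1 at $(0,\eta,0)$. It also has $a$ pairs
$$x_i^0=(\lambda q_i^0,\lambda,y_i),\qquad x_i^1=(\lambda q_i^1,\lambda,y_i),$$
each carrying mass $1/n$ as in Lemma 7. The $y_i$ are unit vectors.

If $a\le m$, take all the $y_i$ equal, and let the *base* of the cluster consist of the pairs and the auxiliary atom. If $a>m$, use (1) to take the $y_i$ at mutual distances greater than one, and let the base be the auxiliary atom alone. Choose the auxiliary mass so that the base has mass $m/n$. Give each hub mass $m/n$, and add all remaining mass to the first hub. Since $k\le n/2$, this remainder is at least $0.48$ for large $n$.

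2) *The attack.* The adversary makes every base count equal to $m-1$, by removing base points or adding points at the auxiliary atom, and raises every hub count to at least $m$. In each cluster the adversary then inserts the $2^\ell$ points $\eta(-w,9/2,0)$ with state 1, where the $w$ come from Lemma 8 for that cluster's part of $b$. Added points replace points of the first hub, and removed points are moved there.

Take $\lambda$ small and then $\eta$ small. Let $x$ be either member of a pair that contains no observation. The points nearer to $x$ than its hub are the $m-1$ base points and those inserted points for which $\langle q,w\rangle<9/2$. No other point is as near as the hub. The rule therefore decides $1$ at $x_i^{b_i}$ and $2$ at $x_i^{1-b_i}$.

3) *The cost.* Adjusting the counts takes at most $3J\sqrt m$ replacements on average, and so at most $30J\sqrt m$ with probability at least $0.9$. For large $n$ we have $30J\sqrt m+J2^\ell\le0.34n$, while the first hub has at least $m+0.4n$ observations with probability at least $0.99$. By (7), with probability at least $0.89$ the attack is feasible and uses
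$$O\Big(\frac{n\sqrt k}a+\frac n{d\ln(2+a/d)}\Big) \tag{8}$$
replacements.

If $a=\lfloor n/100\rfloor$, then (8) is plainly $O(s^*)$. If $a=a_1$, then $\ln a$ is at least a constant multiple of $d+\ln k$. Consequently $d(d+\ln k)=O(\sqrt a)$ and $d+\ln k=O(\ln(2+a/d))$. Since also $k\le2a$, (8) is again $O(s^*)$.

Let $U(V)$ be the set of all unobserved pairs when the two events above occur. Otherwise let $U(V)$ be empty and $V^b=V$. Then
$$E|U(V)|\ge Ja\big((1-1/n)^n-0.11\big)\ge n/800,$$
and Lemma 7 with $p=1/n$ completes the proof. ∎

*Proof of Theorem 2:* The first case in the proof of Theorem 1a) already uses $L_n^D$. In the second case we replace Lemma 4 by an average of holdout estimates, in the spirit of [5]. All constants may now depend on $k$.

Let the data consist of a fixed set $W'$ and $n'\ge n/2$ independent draws from $\Omega$. Let $T$ be a random set of $t=\lfloor\epsilon n'/k\rfloor$ of the draws. Removing $T$ changes a given decision with probability at most $kt/n'\le\epsilon$. Given $i\in T$, removing $T$ rather than only $i$ changes the decision at draw $i$ with probability at most $\epsilon$.

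For each $T$, the holdout estimate on $T$ is within $\epsilon$ of the error on $\Omega$ of the rule without $T$, except with probability $2e^{-2t\epsilon^2}$. By (3), outside a negligible event, the deleted estimate averaged over the draws is within $4\epsilon$ of the error on $\Omega$ of the full rule.

Take the union bound of step 2 in the proof of Theorem 1a), without the sets $G$. As in step 3 there, the pattern of $W$ contains the $k+1$ nearest received points of every $v\in\Omega'$. So $W$ and $W'$ give the same deleted decisions at all surviving points, and the same decisions on $\Omega'$. The forged indices change $L_n^D$ by at most $s/n$, and the comparison with $L_n$ is unchanged. ∎

*Proof of Theorem 3:* a) A point is among the $j$ nearest neighbors of at most $j(\gamma_d+2)$ other points [1, Sec. III]. The forgeries therefore change $L_n^D$ by at most $(s+2sk(\gamma_d+2))/n$.

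Extend the genuine sample to a sample $\Omega$ of size $2n$, and apply Lemma 5 with $\beta=\epsilon$ and with $A$, $A'$ as in the proof of Theorem 1a). The decision at an extra point $v\notin Y$ changes only if a removed or forged point $w$ lies in its ball. In that case $w$ is among the $h$ nearest neighbors of $v$ in $(\Omega\setminus Y)\cup\{w\}$. So at most $2\epsilon n+2sh(\gamma_d+2)$ of the $n$ extra points have their decisions changed. The expected change in $L_n$ is therefore $O(\epsilon)$ for small $c$. For genuine data, $E(L_n^D-L_n)^2\le(1+6k)/n$ [1, Lemma 4], and a) follows.

b) Arrange $\lfloor n/k\rfloor$ sites in at most $\lceil n/(k\tau_d)\rceil\le s$ widely separated clusters. The sites of a cluster lie at distance one from its center and at mutual distances greater than one. Very near each site, place $k$ pairs as in Lemma 7 with $p=1/(8n)$. Put the remaining mass, at least $7/8$, at a remote atom.

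Very near each center, reserve a distinct location for every $b$. Let the rule decide $1$ exactly when one of the $k$ neighbors occupies a location reserved for some $b$ and $X=x_i^{b_i}$ for some $i$.

The adversary moves one point from the remote atom to the location for $b$ in each cluster. Since $\tau_d\ge2$, enough points are available with probability at least $0.99$ for large $n$. On that event, let $U(V)$ consist of the unobserved pairs whose site holds fewer than $k$ observations. Otherwise make no change and let $U(V)$ be empty.

At the pairs in $U(V)$ the forged point is among the $k$ nearest, so Lemma 7 applies. There are at least $n/2$ pairs, and each lies in $U(V)$ with probability at least $1-\frac18-\frac18-0.01$. Hence $\rho(s)\ge0.74/32>1/50$. ∎
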